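# Robust Hypothesis Testing in Integral Probability Metrics under Data Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of two-sample testing under adversarial corruption for every bounded integral probability metric (IPM) that embeds in $L_1$, and for the Wasserstein-1 distance on any bounded separable metric space. The rate is an explicit function of the speed $R(m)$ at which empirical measures converge in the metric. Our upper and lower bounds match within one logarithmic factor, and within constants when $R$ follows a power law. In that case, with $n$ observations per sample, $r$ corruptions and level $\alpha$, the minimax separation is
$$\varepsilon+R\bigl(\lceil n/\varepsilon\rceil\bigr),\qquad \varepsilon=\max\Bigl\{r/n,\ \sqrt{\log(1/\alpha)/n}\Bigr\}.$$
To our knowledge, this characterisation is new even without corruption. The upper bound is attained by a permutation test, and the lower bound holds for all IPMs. For the metrics above, tolerating $r$ corruptions therefore costs the same as testing at level $e^{-r^2/n}$. We construct an IPM for which this equivalence fails by a polynomial factor. We also derive the corresponding rates for independence testing and for differentially private testing.

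## 1 INTRODUCTION

The power guarantee of a test is only as useful as the metric in which it is stated. Depending on the application, a meaningful difference between distributions may be measured by a kernel discrepancy, a transport cost or an $L_p$ norm. When some observations may have been tampered with, one needs to know which differences remain detectable in the chosen metric.

Schrab and Kim (2025) answered this question for the Maximum Mean Discrepancy (MMD) and the Hilbert–Schmidt Independence Criterion (HSIC). Their optimal separation is $\max\{r/n,\sqrt{\log(1/\alpha)/n}\}$, so about $\sqrt n$ corruptions can be tolerated for free. They left other metrics, including Wasserstein and $L_p$ metrics, as an open direction. We treat a general class of metrics at once, and ask (i) which property of a metric determines its robust testing rate, (ii) which test attains that rate, and (iii) whether free robustness is universal.

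**Testing in specific metrics.** For total variation on a finite alphabet, optimal rates are known for clean data (Chan et al., 2014), at high confidence (Diakonikolas et al., 2021) and under privacy (Zhang, 2021). Acharya et al. (2021) solved the one-sample problem under corruption. Binning reduces several continuous problems to this discrete one. In this way, Do Ba et al. (2011) and Lee et al. (2026) obtained Wasserstein rates, and Kim (2026) obtained private rates for smooth densities. A general metric comes with no bins, and our main structural step is to build a substitute.

**Testing in general IPMs.** For general function classes, the available bounds leave polynomial gaps. Bun et al. (2026) show that Rademacher complexity determines the sample complexity of identity testing up to a quadratic factor; see also Gollakota et al. (2023). For two-sample testing in $L_1$-embeddable metrics, we obtain the exact exponents jointly in the sample size, the corruption level and the test level.

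**Techniques.** We calibrate our test with the DC procedure of Schrab and Kim (2025). Our statistic extends a variant of the split statistic of Diakonikolas et al. (2021) from the cells of a partition to overlapping sets; that statistic was further studied by Canonne and Sun (2022) and Kim (2026). The sets are organised by a greedy argument in the spirit of the Nikishin–Pisier factorisation theorem (Pisier, 1986). Our lower bound adapts the random signs of Paninski (2008), the masking by heavy atoms used by Chan et al. (2014), and the coupling method of Acharya et al. (2021).

**Outline and summary.** Section 2 introduces the framework and our test, dcLayer. Section 3 presents the main result, Theorem 1. Section 4 treats independence testing. Section 5 shows that robustness is not free in every IPM. Section 6 transfers the rates to differential privacy, and Section 7 concludes. All proofs are in the supplementary material.

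**Notation.** We write $[n]=\{1,\dots,n\}$ and $Pf=\int f\,dP$, and $\delta_x$ is the Dirac measure at $x$. The letters $s_1,s_2,\dots$ denote independent uniform signs. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n,r,\alpha,\beta$. The $(1-\alpha)$-quantile of $T_0,\dots,T_B$ is the smallest $t$ such that at least $(1-\alpha)(B+1)$ of them are at most $t$.

## 2 CONSTRUCTION OF MULTISCALE TESTS ROBUST TO DATA CORRUPTION

### 2.1 Robust testing framework in an IPM

**Integral probability metrics.** Let $\mathcal F$ be a class of measurable functions on a space $\mathbb S$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|=\sup_{f\in\mathcal F}|\nu f|$. The associated IPM is $d(P,Q)=\|P-Q\|$. Its Rademacher complexity is
$$R(m)=\sup_{x_1,x_1',\dots,x_m,x_m'\in\mathbb S}\ \mathbb E\,\Bigl\|\frac1m\sum_{i=1}^m s_i(\delta_{x_i}-\delta_{x_i'})\Bigr\|.$$
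The diameter of $d$ is $R(1)$, and we always assume $0<R(1)<\infty$. Padding with pairs $x_i=x_i'$ shows that $R(m)\le 2R(2m)$. Up to a factor of 4, $R(m)$ equals $\sup_P\mathbb E\,d(\widehat P_m,P)$, where $\widehat P_m$ is the empirical measure of $m$ draws from $P$ (Appendix A).

**Testing under data corruption.** The clean data $\widetilde{\mathcal X}$ consist of two independent i.i.d. samples of size $n$, from $P$ and from $Q$. We observe an *$r$-corruption* $\mathcal X=(Y_1,\dots,Y_n,Z_1,\dots,Z_n)$, meaning any random dataset that differs from $\widetilde{\mathcal X}$ in at most $r$ entries. The corruption may depend on $\widetilde{\mathcal X}$ arbitrarily. A test is a rejection probability $\phi:\mathbb S^{2n}\to[0,1]$.

**Minimax separation.** Let $\rho^*(n,r,\alpha)$ be the infimum of those $\rho$ for which some test satisfies, under every $r$-corruption,
$$\mathbb E\phi(\mathcal X)\le\alpha\ \text{ if }P=Q,\qquad \mathbb E\phi(\mathcal X)\ge1-\beta\ \text{ if }d(P,Q)\ge\rho .$$
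No other restriction is placed on $P$ and $Q$. Throughout, $n\ge2$, $0<\alpha\le\beta\le1/5$, and
$$\varepsilon:=\max\Bigl\{\frac rn,\sqrt{\frac{\log(1/\alpha)}{n}}\Bigr\}\le1 .$$
In particular $\varepsilon\ge n^{-1/2}$. We also set
$$a(m):=\varepsilon+\sqrt\varepsilon\,\Bigl(\frac mn\Bigr)^{1/4}+\sqrt\varepsilon\,\Bigl(\frac mn\Bigr)^{1/2}.$$

### 2.2 dcLayer procedure: Robust test construction from overlapping sets

**Layers.** A *layer of size $m$ and height $t>0$* is a jointly measurable family $(A_u)_{u\in U}$ of subsets of $\mathbb S$, together with a measure $\Lambda$ on $U$, such that
$$\Lambda(U)\le mt\qquad\text{and}\qquad\Lambda\{u:x\in A_u\}\le t\quad\text{for all }x\in\mathbb S.$$
Its discrepancy is $D(P,Q)=\int|P(A_u)-Q(A_u)|\,d\Lambda(u)$, which is at most $2t$. A partition into $m$ cells of weight $t$ is a layer. In general, a layer may contain infinitely many overlapping sets.

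**Statistic.** Let $h=\lfloor n/2\rfloor$. For a set $A$, define
$$N_1(A)=\sum_{i=1}^h\bigl(\mathbf 1_A(Y_i)-\mathbf 1_A(Z_i)\bigr),\qquad N_2(A)=\sum_{i=h+1}^{2h}\bigl(\mathbf 1_A(Y_i)-\mathbf 1_A(Z_i)\bigr).$$
Given finitely many layers with measures $\Lambda_j$, sizes $m_j$, heights $t_j$ and discrepancies $D_j$, let
$$T=\sum_j a(m_j)\int\Bigl(|N_1(A_u)+N_2(A_u)|-|N_1(A_u)-N_2(A_u)|\Bigr)d\Lambda_j(u),\qquad \Theta=\sum_j a(m_j)\,t_j .$$

> **Algorithm 1: Robust dcLayer procedure**
>
> **Inputs:** Data $\mathcal X$, robustness $r$, level $\alpha$, layers, permutation number $B\ge1/\alpha-1$.
>
> 1. Draw i.i.d. uniform permutations $\pi_1,\dots,\pi_B$ of $[2n]$, and let $\pi_0$ be the identity.
> 2. For $i=0,\dots,B$, let $T_i$ be the value of $T$ on the data permuted by $\pi_i$.
> 3. Let $q$ be the $(1-\alpha)$-quantile of $T_0,\dots,T_B$.
>
> **Output:** Reject if $T_0>q+8r\Theta$.

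**Lemma 1 (Validity & power of dcLayer).** *Under every $r$-corruption:*

*(i) if $P=Q$, dcLayer rejects with probability at most $\alpha$;*

*(ii) if $\sum_jD_j(P,Q)\ge1200\,\Theta$, dcLayer rejects with probability at least $1-\alpha$.*

All layers enter one statistic, so no multiple testing correction is needed.

## 3 TWO-SAMPLE IPM TESTING ROBUST TO DATA CORRUPTION

**$L_1$-embeddable metrics.** We call $d$ *$L_1$-embeddable* if there are a $\sigma$-finite measure $\lambda$ and jointly measurable features $g_\omega(x)$ such that
$$d(P,Q)=\int|Pg_\omega-Qg_\omega|\,d\lambda(\omega).$$
For $1\le p\le2$, every separable $L_p$ space embeds linearly and isometrically in $L_1$ (Bretagnolle et al., 1966). The definition therefore covers every distance between mean embeddings in such a space. Examples are the MMD with a separable RKHS, $L_p$ distances between kernel-smoothed densities, total variation on countable alphabets, and sliced or tree Wasserstein-1 distances.

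**Assumption 1.** The IPM $d$ is $L_1$-embeddable, or it is the Wasserstein-1 distance on a bounded separable metric space.

Each such metric is dominated by a sum of layers whose heights are given by its own Rademacher complexity.

**Lemma 2 (Layer decomposition).** *Under Assumption 1, for every $J\ge0$ there are layers of sizes $2^j$ and heights $8R(2^j)$, $j=0,\dots,J$, such that*
$$d(P,Q)\le\sum_{j=0}^JD_j(P,Q)+8R(2^J)\qquad\text{for all }P,Q.$$

We run dcLayer with these layers and $J=\lceil\log_2(n/\varepsilon)\rceil$.

**Theorem 1 (Minimax uniform separation of dcLayer).** *There are universal constants $c,C>0$ such that the following hold.*

*(i) (Uniform separation) Under Assumption 1, dcLayer has power at least $1-\beta$ under every $r$-corruption whenever*
$$d(P,Q)\ \ge\ C\sum_{j=0}^Ja(2^j)R(2^j).$$

*(ii) (Minimax lower bound) For every IPM,*
$$\rho^*(n,r,\alpha)\ \ge\ c\max_{1\le m\le2n/\varepsilon}a(m)R(m).$$

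The sum in (i) has $O(\log n)$ terms, and each of them appears in the maximum in (ii). Thus $R$ determines the minimax rate within a factor $O(\log n)$, uniformly over all metrics satisfying Assumption 1. This factor disappears for power laws.

**Corollary 1.** *Under Assumption 1:*

*(i) If $R(m)\asymp m^{-\kappa}$ for some $\kappa>0$, then $\rho^*(n,r,\alpha)\asymp\varepsilon+(\varepsilon/n)^\kappa$.*

*(ii) The MMD rate $\rho^*\asymp\varepsilon$ holds uniformly in $n,r,\alpha,\beta$ if and only if $R(m)=O(m^{-1/3})$.*

*(iii) The separations $\rho^*(n,r,\alpha)$ and $\rho^*(n,0,\min\{\alpha,e^{-r^2/n}\})$ agree within a factor $O(\log n)$, and within a constant factor in case (i).*

In case (i), suppose that $N$ observations are needed for the empirical measure to reach accuracy $\rho$. Then testing at separation $\rho$ has sample complexity
$$n\ \asymp\ N^{2/3}\log^{1/3}(1/\alpha)+\sqrt{Nr}+\frac{\log(1/\alpha)}{\rho^2}+\frac r\rho .$$
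For fixed $\alpha$ and $\kappa<1/3$, there are three regimes.

**Low corruption regime.** For $r\lesssim\sqrt n$, the rate is the clean rate $n^{-3\kappa/2}$. Testing with $n$ observations is as accurate as the empirical measure of $n^{3/2}$ observations.

**Intermediate corruption regime.** For $\sqrt n\lesssim r\lesssim n^{(1-2\kappa)/(1-\kappa)}$, the rate is $(r/n^2)^\kappa$. This regime does not occur for the MMD.

**High corruption regime.** For larger $r$, the rate is $r/n$, and the complexity of the metric no longer matters.

**Examples.** Standard estimates of $R$ give the following rates, all sharp up to constants.

| Metric | $R(m)$ | $\rho^*(n,r,\alpha)$ |
|---|---|---|
| MMD with a bounded kernel | $\lesssim m^{-1/2}$ | $\varepsilon$ |
| Sliced Wasserstein-1 on a ball | $\lesssim m^{-1/2}$ | $\varepsilon$ |
| Any bounded mean embedding in $L_p$, $3/2\le p\le2$ | $\lesssim m^{1/p-1}$ | $\varepsilon$ |
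| $\ell_p$ distance on an infinite alphabet, $1<p<3/2$ | $\asymp m^{1/p-1}$ | $\varepsilon+(\varepsilon/n)^{1-1/p}$ |
| Wasserstein-1 on $[0,1]^k$, $k\le3$ | $\lesssim m^{-1/3}$ | $\varepsilon$ |
| Wasserstein-1 on $[0,1]^k$, $k>3$ | $\asymp m^{-1/k}$ | $\varepsilon+(\varepsilon/n)^{1/k}$ |

The first row recovers Schrab and Kim (2025). The last two are the counterparts under corruption of the private rates of Lee et al. (2026).

## 4 INDEPENDENCE IPM TESTING ROBUST TO DATA CORRUPTION

**Robust independence testing.** We now observe an $r$-corruption of $n\ge6$ i.i.d. pairs from $P_{YZ}$, and test whether $P_{YZ}=P_Y\times P_Z$.

**Dependence measure.** Let $d_Y$ and $d_Z$ be $L_1$-embeddable, with features $g_\omega,g'_{\omega'}$ and complexities $R_Y,R_Z$. Define
$$\mathrm{Dep}(P_{YZ})=\iint\bigl|\mathrm{Cov}\bigl(g_\omega(Y),g'_{\omega'}(Z)\bigr)\bigr|\,d\lambda(\omega)\,d\lambda'(\omega').$$
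For two MMDs represented by Gaussian process features, this is within a constant factor of the HSIC. Let $\rho^*_{\rm ind}$ be the minimax separation in $\mathrm{Dep}$.

**Theorem 2 (Minimax uniform separation for independence).** *Suppose that $R_Y(m)\asymp m^{-\kappa_Y}$ and $R_Z(m)\asymp m^{-\kappa_Z}$, with $\kappa=\min\{\kappa_Y,\kappa_Z\}>0$. If $\kappa_Y\ne\kappa_Z$ or $\kappa>1/3$, then*
$$\rho^*_{\rm ind}(n,r,\alpha)\asymp\varepsilon+(\varepsilon/n)^\kappa .$$
*In the remaining case, the same bounds hold with an extra factor $\log n$ in the upper bound.*

Hence the more complex of the two marginal metrics sets the rate.

## 5 AN IPM FOR WHICH ROBUSTNESS IS NOT FREE

Corollary 1 suggests that $\sqrt n$ corruptions might be harmless in every IPM. This is false.

**Theorem 3 (Polynomial cost of robustness).** *Let $\alpha=\beta=1/5$. There is a universal constant $C$ such that, for all $1\le r\le n$, some class of $\{-1,0,1\}$-valued functions on a finite set satisfies*
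$$\rho^*(n,0,\alpha)\le Cr^{-1/4}\qquad\text{and}\qquad\rho^*(n,r,\alpha)=R(1)=2 .$$

With $r=\lfloor\sqrt n\rfloor$, clean data reveal differences of order $n^{-1/8}$, whereas under corruption even the largest possible distance is undetectable. In particular, Assumption 1 cannot be dropped from Theorem 1(i).

Ben-David et al. (2023) separated learning from robust learning by using a few informative points that an adversary can delete. That device does not directly apply here, because an IPM alternative can simply put no mass on those points. We use the secret sharing scheme of Ito et al. (1987) to place the information in rare *triples* of observations, which no sufficiently spread out alternative can avoid.

## 6 RELATED WORK: RATES UNDER DIFFERENTIAL PRIVACY

A test is $\xi$-differentially private if changing one observation multiplies the probability of either decision by at most $e^\xi$. Private minimax rates are known for the MMD (Kim and Schrab, 2023), total variation (Zhang, 2021) and Wasserstein distances at fixed error levels (Lee et al., 2026). Our arguments cover all metrics satisfying Assumption 1, with explicit dependence on the level.

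**Corollary 2.** *Let $\varepsilon=\max\{\log(1/\alpha)/(n\xi),\sqrt{\log(1/\alpha)/n}\}\le1$. With this value of $\varepsilon$, the minimax separation of $\xi$-differentially private tests on clean data satisfies the upper bound of Theorem 1(i) under Assumption 1, and the lower bound of Theorem 1(ii) for every IPM.*

## 7 CONCLUSION

For $L_1$-embeddable and Wasserstein-1 metrics, the convergence rate of empirical measures determines the minimax rate of two-sample testing. Corruption, confidence and privacy enter through the single parameter $\varepsilon$. For unrestricted IPMs, the lower bound persists but the equivalence between robustness and confidence fails.

**Limitations and future work.** For irregular $R$, our bounds can differ by a factor $\log n$. The layers come from a greedy optimisation over $\mathbb S$, which need not be computationally efficient, and we have not optimised constants. The sample space in Theorem 3 has doubly exponential size. We do not know whether a similar example exists on a space of polynomial size.

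# Supplementary Materials

## A AUXILIARY RESULTS

**Concentration** (McDiarmid, 1989). Let $F$ be a function of $N$ independent variables that changes by at most $c$ when one variable changes. Then, for $z>0$,
$$\mathbb P\bigl(\pm(F-\mathbb EF)\ge z\bigr)\le\exp\bigl(-2z^2/(Nc^2)\bigr).\tag{1}$$
The same bound holds for a function of a uniform permutation of $[N]$ that changes by at most $c$ under a transposition. In both cases, each increment of the Doob martingale lies in an interval of length $c$.

**Anti-concentration.** Any sum $V=\sum_is_iv_i$ in a normed space satisfies $\mathbb E\|V\|^2\le2(\mathbb E\|V\|)^2$ (Latała and Oleszkiewicz, 1994). By the Paley–Zygmund inequality,
$$\mathbb P\bigl(\|V\|\ge\mathbb E\|V\|/20\bigr)\ge0.45 .\tag{2}$$

**Interpretation of $R$.** Symmetrisation gives $\mathbb E\,d(\widehat P_m,P)\le R(m)$. Conversely, let $P$ be uniform on the list $x_1,x_1',\dots,x_m,x_m'$, and let $v_i=\delta_{x_i}-\delta_{x_i'}$. A draw from $P$ is a uniform index $I_l$ together with a uniform sign $\sigma_l$. By symmetry of the signs and Jensen's inequality,
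$$\mathbb E\|\widehat P_m-P\|\ge\mathbb E\Bigl\|\frac1{2m}\sum_l\sigma_lv_{I_l}\Bigr\|\ge\mathbb E\Bigl\|\frac1{2m}\sum_is_i\mathbf 1\{i\text{ is drawn}\}v_i\Bigr\|\ge\frac{1-e^{-1}}2\,\mathbb E\Bigl\|\frac1m\sum_is_iv_i\Bigr\|.$$

The next lemma is a variant of the expectation bounds of Diakonikolas et al. (2021) and Canonne and Sun (2022). We prove it through the third moment.

**Lemma 3.** *Let $N_1,N_2$ be independent copies of $N=X-X'$, where $X\sim\mathrm{Bin}(h,p)$ and $X'\sim\mathrm{Bin}(h,q)$ are independent. Then*
$$\mathbb E\bigl[|N_1+N_2|-|N_1-N_2|\bigr]\ge\frac89\cdot\frac{h^2(p-q)^2}{1+\sqrt{3h(p+q)}+h|p-q|}.$$
*Consequently, on clean data, a layer of size $m$, height $t$ and discrepancy $D=D(P,Q)$ satisfies*
$$\mathbb E\int\bigl(|N_1+N_2|-|N_1-N_2|\bigr)(A_u)\,d\Lambda(u)\ \ge\ \frac89\cdot\frac{h^2D^2}{mt+t\sqrt{6hm}+hD}.\tag{3}$$

*Proof.* Assume $p\ge q$ and let $\mu=h(p-q)$. For $z\ge0$, let $G(z)=\mathbb P(N>z)-\mathbb P(N<-z)$. Since $N$ stochastically dominates $-N$, we have $G\ge0$. The identity $|x+y|-|x-y|=2\,\mathrm{sgn}(xy)\min\{|x|,|y|\}$ gives
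$$\mathbb E\bigl[|N_1+N_2|-|N_1-N_2|\bigr]=2\int_0^\infty G(z)^2\,dz .$$
Moreover, $\int_0^\infty G=\mu$ and $\int_0^\infty3z^2G(z)\,dz=\mathbb EN^3$.

The variance of $N$ is at most $h(p+q)$. Its third cumulant is $h\{p(1-p)(1-2p)-q(1-q)(1-2q)\}\le\mu$, because $x(1-x)(1-2x)$ is 1-Lipschitz on $[0,1]$. Thus $\mathbb EN^3\le\mu L^2$, where $L^2=1+3h(p+q)+\mu^2$. It follows that $\int_L^\infty G\le\mu/3$, so $\int_0^LG\ge2\mu/3$. By Cauchy–Schwarz, $2\int G^2\ge8\mu^2/(9L)$, which proves the first claim.

For (3), integrate this bound with $p=P(A_u)$ and $q=Q(A_u)$, and use $\int v^2/w\ge(\int v)^2/\int w$. The denominator is controlled by $\Lambda(U)\le mt$ and $\int(p+q)\,d\Lambda\le2t$, which together give $\int\sqrt{p+q}\,d\Lambda\le t\sqrt{2m}$. ∎

## B PROOFS OF dcLAYER MINIMAX OPTIMALITY

### B.1 Proof of Lemma 1

Replacing an entry $x$ by $x'$ changes the integrand of $T$ at a set $A$ by at most $2(\mathbf 1_A(x)+\mathbf 1_A(x'))$. So one replacement changes $T$ by at most $4\Theta$. Let $\widetilde T_i$ and $\widetilde q$ be computed from the clean data with the same permutations. Then $|T_i-\widetilde T_i|\le4r\Theta$ for all $i$, and $|q-\widetilde q|\le4r\Theta$.

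(i) Rejection implies $\widetilde T_0>\widetilde q$. Under the null, $\widetilde T_0,\dots,\widetilde T_B$ are exchangeable, so this event has probability at most $\alpha$. This is the argument of Schrab and Kim (2025, Lemma 1).

(ii) The test rejects whenever $\widetilde T_0>\widetilde q+16r\Theta$.

*Expectation.* Consider one layer, with $a=a(m)$, and suppose that $D\ge at$. The definition of $a$ gives
$$m\le na^2/\varepsilon,\qquad\sqrt{nm}\le na^2/\varepsilon,\qquad 1\le a/\varepsilon.$$
As $h\le n/2$, the denominator in (3) is at most $(1+\sqrt3+1/2)\,naD/\varepsilon$. As $h\ge n/3$, the layer contributes at least $n\varepsilon D/33$ to $\mathbb E\widetilde T_0$. If instead $D<at$, its contribution is still non-negative. In both cases it is at least $n\varepsilon(D-at)/33$. Summing over layers,
$$\mathbb E\widetilde T_0\ge\frac{n\varepsilon}{33}\Bigl(\sum_jD_j-\Theta\Bigr)>36\,n\varepsilon\Theta.\tag{4}$$

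*Fluctuations.* By (1) with $N=2n$ and $c=4\Theta$, and since $n\varepsilon^2\ge\log(1/\alpha)$,
$$\mathbb P\bigl(\pm(\widetilde T_0-\mathbb E\widetilde T_0)\ge6n\varepsilon\Theta\bigr)\le\alpha^{9/4}\le\alpha/2.\tag{5}$$

*Quantile.* Condition on the clean data. Exchanging the entries $Y_i$ and $Z_i$ for all $h<i\le2h$ changes the sign of $T$. Hence $\widetilde T_i$ has conditional mean zero for $i\ge1$. A transposition changes it by at most $8\Theta$, so (1) gives $\mathbb P(\widetilde T_i>14n\varepsilon\Theta)\le\alpha^3$.

If $\widetilde q>14n\varepsilon\Theta$, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ of $\widetilde T_1,\dots,\widetilde T_B$ exceed $14n\varepsilon\Theta$. By Markov's inequality, this has probability at most $2\alpha^2\le\alpha/2$.

Since $r\le n\varepsilon$, with probability at least $1-\alpha$ we have $\widetilde T_0>30n\varepsilon\Theta\ge\widetilde q+16r\Theta$. ∎

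### B.2 Proof of Lemma 2

**$L_1$-embeddable case.** Fix $x_0\in\mathbb S$ and subtract $g_\omega(x_0)$ from each feature. Then $\int|g_\omega(x)|\,d\lambda\le R(1)$ for all $x$. For $u=(\omega,v)$ with $v\in\mathbb R\setminus\{0\}$, let $A_u=\{x:g_\omega(x)/v>1\}$. Let $\Lambda$ be the product of $\lambda$ and Lebesgue measure. We have
$$g_\omega(x)=\int\mathrm{sgn}(v)\,\mathbf 1_{A_{(\omega,v)}}(x)\,dv.\tag{6}$$
It follows that $d(P,Q)\le\int|P(A_u)-Q(A_u)|\,d\Lambda(u)$ and that $\Lambda\{u:x\in A_u\}\le R(1)$.

Choose points $x_1,x_2,\dots$ greedily. Given $x_1,\dots,x_m$, with $m\ge0$, define
$$U_m=\{u:A_u\text{ contains one of }x_1,\dots,x_m\},\qquad e_m=\sup_x\Lambda\{u\notin U_m:x\in A_u\}.$$
Let $x_{m+1}$ attain at least half of this supremum. The sequence $e_m$ is non-increasing, so $\Lambda(U_m)\ge me_m/2$. On the other hand, Jensen's inequality gives
$$\Lambda(U_m)\le2\int\max_{i\le m}|g_\omega(x_i)|\,d\lambda\le2\int\mathbb E\Bigl|\sum_{i\le m}s_ig_\omega(x_i)\Bigr|\,d\lambda\le2mR(m),$$
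where the last step takes $x_i'=x_0$ in the definition of $R$. Hence $e_m\le4R(m)$ for $m\ge1$.

Let layer $0$ be indexed by $U_1$, and layer $j\ge1$ by $U_{2^j}\setminus U_{2^{j-1}}$. Layer $j$ has total measure at most $2\cdot2^jR(2^j)$. Its sets containing a given point have measure at most $R(1)$ if $j=0$, and at most $e_{2^{j-1}}\le4R(2^{j-1})\le8R(2^j)$ otherwise. The remaining sets contribute at most
$$\int_{u\notin U_{2^J}}(P+Q)(A_u)\,d\Lambda(u)\le2e_{2^J}\le8R(2^J).$$

**Wasserstein case.** Here $\mathcal F$ consists of the 1-Lipschitz functions, and we use the usual multiresolution argument. Pick any $x_1$. Let $e_m$ be the supremum over $x$ of the distance from $x$ to $\{x_1,\dots,x_m\}$, and let $x_{m+1}$ attain at least half of it.

The points $x_1,\dots,x_{2m}$ are pairwise at least $e_{2m}/2$ apart. So every assignment of the values $\pm e_{2m}/4$ to them extends to a 1-Lipschitz function, which gives $R(m)\ge e_{2m}/2$. Together with $e_1\le R(1)$, this yields $e_{2^j}\le4R(2^j)$ for all $j$.

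Let $\tau_j$ map each point to a nearest point among $x_1,\dots,x_{2^j}$, breaking ties by index. Set $p_J=\tau_J$ and $p_{j-1}=\tau_{j-1}\circ p_j$. For $f\in\mathcal F$, the difference $f\circ p_j-f\circ p_{j-1}$ is constant on each of the at most $2^j$ fibres of $p_j$. Its absolute value is at most $e_{2^{j-1}}\le8R(2^j)$. Also, $f\circ p_0$ is constant and $|f-f\circ p_J|\le4R(2^J)$. Take layer $j$ to be the fibres of $p_j$, each with weight $8R(2^j)$. The claim follows by telescoping. ∎

### B.3 Proof of Theorem 1

(i) For the layers of Lemma 2, $\Theta=8\sum_ja(2^j)R(2^j)$. Since $2^J\ge n/\varepsilon$, we have $a(2^J)\ge1$, and so $8R(2^J)\le\Theta$. Thus $d(P,Q)\ge1201\Theta$ implies $\sum_jD_j\ge1200\Theta$. Lemma 1 gives the claim with $C=10^4$.

(ii) Fix $m\le2n/\varepsilon$, and let $c_0=10^{-4}$ and $\ell=\log(1/\alpha)$. Let $b$ be $c_0$ times the largest of the three terms of $a(m)$. Then $c_0a(m)/3\le b\le1$ and
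$$\gamma:=\min\bigl\{b,\ b^2\sqrt{n/m},\ b^2n/m\bigr\}\le c_0\varepsilon .$$
Choose points such that $V_s=\frac1m\sum_is_i(\delta_{x_i}-\delta_{x_i'})$ satisfies $\mathbb E\|V_s\|\ge R(m)/2$. By (2), $\|V_s\|\ge R(m)/40$ with probability at least $0.45$.

Suppose that a test $\phi$ has level $\alpha$ under $r$-corruption, and has power at least $4/5$ on clean data whenever $d(P,Q)\ge bR(m)/4040$. We derive a contradiction, which proves the claim.

**Case 1: $\varepsilon=r/n$.** Define
$$P_s=\frac1{2m}\sum_i\bigl[(1+bs_i)\delta_{x_i}+(1-bs_i)\delta_{x_i'}\bigr],\qquad Q_s=P_{-s}.$$
Then $P_s-Q_s=bV_s$. Under the mixture over $s$, the test therefore rejects with probability at least $0.45\cdot0.8=0.36$.

Generate observation $l\in[2n]$ from a uniform index $I_l\in[m]$ and a sign $\sigma_l$ with mean $bs_{I_l}$. In the first sample, the observation is $x_{I_l}$ if $\sigma_l=1$ and $x'_{I_l}$ otherwise. In the second sample, these roles are reversed. Replacing the $\sigma_l$ by independent uniform signs produces data from a null distribution.

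Condition on all indices and reveal the signs in order. Let $M_l$ be the number of earlier observations with index $I_l$. The conditional mean of $\sigma_l$ is $\mu_l=b\,\mathbb E[s_{I_l}\mid\text{past}]$. The expected absolute value of $\mathbb E[s_{I_l}\mid\text{past}]$ is the total variation distance between $M_l$ i.i.d. signs of mean $b$ and $M_l$ i.i.d. signs of mean $-b$. The Hellinger bound shows that this is at most
$$\sqrt{1-(1-b^2)^{M_l}}\le\min\{1,b\sqrt{M_l}\}.$$

Using fresh randomness, couple $\sigma_l$ with a sign $\sigma_l'$ that is uniform given the past and differs from $\sigma_l$ with conditional probability $|\mu_l|/2$. The signs $\sigma'_l$ are i.i.d. uniform and independent of the indices, so they generate null data. Since $\mathbb E\sqrt{M_l}\le\min\{\sqrt{2n/m},2n/m\}$, the number $H$ of entries on which the two datasets differ satisfies
$$\mathbb EH\le2n\gamma\le2c_0n\varepsilon.\tag{7}$$
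An adversary can turn the null dataset into the mixture dataset whenever $H\le r$. Hence the rejection probability under the mixture is at most $\alpha+\mathbb P(H>r)\le\alpha+2c_0<0.36$, a contradiction.

**Case 2: $\varepsilon=\sqrt{\ell/n}$.** Let $w=40n/m$. If $w\le1$, draw $\eta_1,\dots,\eta_m$ i.i.d. from $\mathrm{Bernoulli}(w)$, independently of $s$. Otherwise set all $\eta_i=0$. Define
$$\bar P=\frac14\sum_i\bigl[(w+\eta_i+wbs_i)\delta_{x_i}+(w+\eta_i-wbs_i)\delta_{x_i'}\bigr],$$
and define $\bar Q$ in the same way with $-s$. Both measures have total mass $M=20n+\frac12\sum_i\eta_i$, and $(\bar P-\bar Q)/M=20nbV_s/M$. Since $\mathbb E\sum_i\eta_i\le40n$, we have $M\le2020n$ with probability at least $0.99$. Thus $d(\bar P/M,\bar Q/M)\ge bR(m)/4040$ with probability at least $0.44$.

Observe independent Poisson processes with intensities $\bar P$ and $\bar Q$. Accept if either has fewer than $n$ points, which has probability below $10^{-5}$. Otherwise apply $\phi$ to $n$ points from each process, chosen in random order without replacement. This procedure rejects with probability at least $0.35$. When $b$ is replaced by $0$, it rejects with probability at most $\alpha$. By data processing and Pinsker's inequality, the Kullback–Leibler divergence from the first mixture to the second satisfies
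$$\mathrm{KL}\ge\max\{2\cdot0.15^2,\ 0.35\,\ell-\log2\}\ge\ell/100.\tag{8}$$

We now bound $\mathrm{KL}$ from above. The processes can be generated from $m$ i.i.d. pairs $(N_i^+,N_i^-)$, whose entries given $(s_i,\eta_i)$ are independent Poisson variables with means $(w+\eta_i\pm wbs_i)/2$. A fair coin sends each of the $N_i^+$ points to $x_i$ in the first process or to $x_i'$ in the second. The $N_i^-$ points are treated with $x_i$ and $x_i'$ exchanged. Therefore $\mathrm{KL}\le m\log(1+\chi^2)$, where $\chi^2$ is the chi-squared divergence for one pair.

Given $\eta_i=\eta$, let $\nu_\eta$ be the mass function of the pair when $b=0$. Let $\nu_\eta+\Delta_\eta$ be its mass function with signal $b$, averaged over $s_i$. The second moment of the Poisson likelihood ratio gives
$$1+\sum\frac{\Delta_\eta^2}{\nu_\eta}=\mathbb E\exp\Bigl(\frac{w^2b^2s_1s_2}{w+\eta}\Bigr)=\cosh\Bigl(\frac{w^2b^2}{w+\eta}\Bigr).$$

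If $w>1$, this yields $\log(1+\chi^2)=\log\cosh(wb^2)\le\min\{wb^2,w^2b^4\}$.

If $w\le1$, the null mass function is at least $w\nu_1$. Moreover, $\Delta_0(j,k)=0$ when $j+k\le1$. When $j+k\ge2$, we have $\nu_0(j,k)/\nu_1(j,k)=e\,(w/(1+w))^{j+k}\le ew^2$. Using $\cosh x-1\le x^2$ on $[0,1]$,
$$\chi^2\le\frac2w\sum\frac{\Delta_0^2+\Delta_1^2}{\nu_1}\le\frac2w\bigl(ew^2\cdot w^2b^4+w^4b^4\bigr)\le8w^3b^4 .$$

In both cases,
$$\mathrm{KL}\le8m\min\{wb^2,w^2b^4,w^3b^4\}\le8\cdot40^3\,n\gamma^2\le8\cdot40^3c_0^2\,\ell<\ell/100 .$$
This contradicts (8). ∎

### B.4 Proof of Corollary 1

We first show that, for every $\kappa>0$,
$$\sum_{j\le J}2^{-\kappa j}a(2^j)\le C_\kappa\bigl(\varepsilon+(\varepsilon/n)^\kappa\bigr).\tag{9}$$
Suppose that $\kappa<1/3$, and let $y=\varepsilon m/n\le2$. The middle term of $a(m)$ equals $\varepsilon^{1/4}(y^{1/3})^{3/4}\le\varepsilon+y^{1/3}$. So $a(m)\le3(\varepsilon+y^{1/3})$, and summing two geometric series gives (9).

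For $\kappa\ge1/3$, bound $2^{-\kappa j}$ by $2^{-j/3}$. The three terms of $a$ then contribute at most constant multiples of $\varepsilon$, $\sqrt\varepsilon\,n^{-1/4}$ and $(\varepsilon/n)^{1/3}$. Each is at most $\varepsilon$, since $\varepsilon\ge n^{-1/2}$.

(i) The upper bound follows from Theorem 1(i) and (9). The lower bound follows from Theorem 1(ii) with $m=1$ and $m=2^J$.

(ii) Sufficiency follows from (9) with $\kappa=1/3$ and from the lower bound with $m=1$. For necessity, take $r=0$ and $\alpha=\beta=1/5$. Every $m\ge3$ lies in $[n/\varepsilon,2n/\varepsilon]$ for some $n\asymp m^{2/3}$. For that $n$ we have $a(m)\ge1$, so $R(m)\lesssim\rho^*\lesssim n^{-1/2}\asymp m^{-1/3}$.

(iii) The two problems have the same value of $\varepsilon$, so Theorem 1 and part (i) give the same bounds for both. ∎

### B.5 Proof of Theorem 2

**Upper bound.** Let $n'=\lfloor n/3\rfloor\ge n/4$. The clean pairs $(Y_i,Z_i)$ and $(Y_{n'+i},Z_{2n'+i})$, $i\in[n']$, form independent samples from $P_{YZ}$ and $P_Y\times P_Z$. Each corruption affects at most one of these pairs. Replacing $n$ by $n'$ multiplies $\varepsilon$ by at most 4. If the result exceeds 1, the claim is trivial because $\mathrm{Dep}$ is bounded.

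Apply the construction of Appendix B.2 to both metrics, for all $j\ge0$. Since $e_m\to0$, the sets that lie in no layer and contain a given point have measure zero. The products $A\times A'$, with $A$ in layer $i$ of $d_Y$ and $A'$ in layer $j$ of $d_Z$, form a layer under the product measure. It has size $2^{i+j}$ and height $64R_Y(2^i)R_Z(2^j)$. Merging those with $i+j=l$ gives a layer of size $2^l$, discrepancy $D_l$ and height
$$t_l=64\sum_{i+j=l}R_Y(2^i)R_Z(2^j).$$
Multiplying the two representations (6) gives
$$\mathrm{Dep}(P_{YZ})\le\sum_{l\le J}D_l(P_{YZ},P_Y\times P_Z)+2\sum_{l>J}t_l .$$
If $\kappa_Y\ne\kappa_Z$, then $t_l\lesssim2^{-\kappa l}$. Otherwise $t_l\lesssim(l+1)2^{-\kappa l}$, which is $O(2^{-l/3})$ when $\kappa>1/3$. Lemma 1 and (9) give the stated bounds, with an extra factor $J+1\lesssim\log n$ only in the remaining case.

**Lower bound.** Suppose that $\kappa=\kappa_Y$, and pick $z,z'$ with $d_Z(\delta_z,\delta_{z'})\ge R_Z(1)/2$. Take two samples from $P$ and $Q$ on the first space. For each $i\in[n]$, toss a fair coin. Either pair the $i$-th observation of the first sample with $z$, or pair the $i$-th observation of the second sample with $z'$.

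An $r$-corruption of the two samples yields an $r$-corruption of $n$ i.i.d. pairs from $P_{YZ}=\frac12P\times\delta_z+\frac12Q\times\delta_{z'}$. This law is a product when $P=Q$, and
$$\mathrm{Dep}(P_{YZ})=\tfrac14\,d_Y(P,Q)\,d_Z(\delta_z,\delta_{z'}).$$
The lower bound now follows from Corollary 1(i) applied to $d_Y$. ∎

## C PROOF OF THEOREM 3

**Construction.** Let $k=\lceil4n^{3/2}/\sqrt r\rceil$, so that $4n\le k\le5n^{3/2}/\sqrt r$. Divide the index set $I=[k]^2$ into the $k$ *buckets* $\{u\}\times[k]$. Let $\mathcal W$ be the family of subsets of $I$ with at most two elements in each bucket.

A *key* is a collection $K=(K_W)_{W\in\mathcal W}$ with $K_W\in\{\pm1\}^I$. Its *secret* is the coordinatewise product $\theta_K=\prod_WK_W$. The *share* of $i\in I$ is $K^{(i)}=(K_W)_{W\not\ni i}$. Two properties follow.

- **(a)** The shares of three distinct indices in one bucket determine $K$, because every $W\in\mathcal W$ misses one of them.
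- **(b)** If $K$ is uniform and $W\in\mathcal W$, then $\theta_K$ is uniform and independent of $(K^{(i)})_{i\in W}$, because these shares do not involve $K_W$.

Let $\mathbb S$ consist of all points $x_K(i,\sigma)=(i,K^{(i)},\sigma)$ with $\sigma=\pm1$. For each key, set $f_K(x_K(i,\sigma))=\sigma\theta_K(i)$, and $f_K=0$ at all other points. Let $\mathcal F$ be the class of all $f_K$. Then $d\le2$.

**Corrupted data.** Draw $K$ uniformly. Under the alternative, let $P$ and $Q$ be the laws of $x_K(i,\theta_K(i))$ and $x_K(i,-\theta_K(i))$ for uniform $i$. Then $d(P,Q)=2$. Under the null, let both be the law of $x_K(i,\sigma)$ for uniform $(i,\sigma)$.

Call an observation *bad* if it shares its index with another observation, or its bucket with two others. Under either hypothesis, the expected number of bad observations is at most $(2n)^3/k^2\le r/2$. With probability at least $1/2$ there are at most $r$ of them, and the adversary then replaces them all by a fixed point.

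The remaining indices are distinct and form a set in $\mathcal W$. By (b), given the indices, the corrupted data have the same law under both hypotheses on this event. The two mixtures are therefore within total variation distance $1/2<1-\alpha-\beta$. Hence $\rho^*(n,r,\alpha)=2$.

**Clean data.** Let $\rho=Cr^{-1/4}$ with $C$ large. We may assume $\rho\le2$, so that $n\ge r\ge(C/2)^4$. We reject if either of the following tests rejects.

*Test 1* rejects if $\sum_{x\in\mathbb S}\bigl(|N_1+N_2|-|N_1-N_2|\bigr)(\{x\})>7\sqrt n$. This statistic has mean zero under the null, and one observation changes it by at most 4. By (1), the level is at most $0.05$.

*Test 2* lists every key consistent with three observations that have distinct indices in one bucket, using only the first $h$ observations of each sample. By (a), the list has at most $n^3$ keys. The test rejects if some listed key satisfies
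$$\Bigl|\frac1h\sum_{i=h+1}^{2h}\bigl(f_K(Y_i)-f_K(Z_i)\bigr)\Bigr|\ge\frac\rho2.$$
By Hoeffding's inequality, all listed averages differ from their means by less than $\rho/2$, except with probability
$$2n^3e^{-h\rho^2/16}\le2n^3e^{-C^2\sqrt n/48}\le0.05.$$
In particular, the level is at most $0.05$.

Now suppose that $|Pf_K-Qf_K|\ge\rho$ for some $K$. Let $p_i$ and $q_i$ be the masses of $\{x_K(i,1),x_K(i,-1)\}$ under $P$ and $Q$. Let $H\subseteq I$ contain, from each bucket, two indices with the largest $p_i$ and two with the largest $q_i$. Let $\mathbb S_H=\{x_K(i,\pm1):i\in H\}$, which has at most $8k$ points. Then
$$\rho\le\sum_{x\in\mathbb S_H}|P(x)-Q(x)|+\sum_{i\notin H}p_i+\sum_{i\notin H}q_i ,$$
so one of these three sums is at least $\rho/3$.

Suppose it is the first. By Lemma 3, every term of the statistic in Test 1 has non-negative mean. Apply (3) to the singletons in $\mathbb S_H$, which form a layer of size $8k$ and height 1. As $k\ge4n$, the mean of the statistic is at least a universal multiple of $n^2\rho^2/k\ge C^2\sqrt n/5$. For large $C$ the mean exceeds $14\sqrt n$, and Test 1 rejects with probability at least $0.95$.

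Otherwise, by symmetry, suppose that $\sum_{i\notin H}p_i\ge\rho/3$. Let $\ell_u$ be the sum of the $p_i$ in bucket $u$, excluding the two largest. Then $\sum_u\ell_u\ge\rho/3$. Sort each bucket by decreasing $p_i$, and split it into three groups according to rank modulo 3. Each group has mass at least $\ell_u/3$.

Consider a sample from $P$ of size $\mathrm{Poisson}(h/2)$. This size exceeds $h$ with probability at most $2/h$. With $y_u=h\ell_u/6$, the probability that no bucket has all three groups represented is at most
$$\prod_u\bigl(1-(1-e^{-y_u})^3\bigr).$$
If some $y_u\ge5$, this is at most $3e^{-5}$. Otherwise $1-e^{-y_u}\ge y_u/6$ for all $u$, and the product is at most $\exp(-\sum_uy_u^3/216)$. By Hölder's inequality,
$$\sum_uy_u^3\ge\frac{(\sum_uy_u)^3}{k^2}\ge\frac{(n\rho/54)^3}{k^2}\ge\frac{C^3}{25\cdot54^3}.$$
For large $C$, the key $K$ is therefore listed with probability at least $0.9$, and Test 2 rejects with probability at least $0.85$. Hence $\rho^*(n,0,\alpha)\le\rho$. ∎

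## D PROOF OF COROLLARY 2

Let $\ell=\log(1/\alpha)$.

**Upper bound.** Build $T$ and $\Theta$ from Lemma 2 with the new value of $\varepsilon$. Reject if $T+4\Theta\zeta/\xi>14n\varepsilon\Theta$, where $\zeta$ is a standard Laplace variable. One observation changes $T$ by at most $4\Theta$, so this test is $\xi$-differentially private.

The noise exceeds $8n\varepsilon\Theta$ in a given direction with probability $e^{-2n\varepsilon\xi}/2\le\alpha/2$. Under the null, $\mathbb ET=0$. Under the separation of Theorem 1(i), inequality (4) holds. By (5), both error probabilities are at most $\alpha$.

**Lower bound.** If $\varepsilon=\sqrt{\ell/n}$, Case 2 of Appendix B.3 applies unchanged. Otherwise $n\varepsilon=\ell/\xi$, and we use the coupling of Case 1. By (7), $\mathbb P(H>\ell/(10\xi))\le20c_0$. Changing $H$ entries multiplies the rejection probability of a private test by at most $e^{\xi H}$. The rejection probability under the mixture is therefore at most
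$$e^{\ell/10}\alpha+20c_0=\alpha^{9/10}+20c_0<0.36,$$
which gives the same contradiction as in Case 1. ∎
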